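# Continuous Finite-Time Tracking of a Mecanum Robot in Nearly Minimum Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct continuous tracking feedbacks for a Four Wheeled Mecanum Robot (FWMR) and compare their settling times, from every initial state, with the minimum time $\mathcal T^*$ allowed by the input limits. The model is known and unperturbed, the reference is given in advance, and the heading is a real variable. Under a convex acceleration limit that the reference meets with a margin, the settling time is at most $\mathcal T^*+\varepsilon$, for any prescribed $\varepsilon>0$. Under limits on the individual wheel torques, for references with a torque margin and bounded heading, it is at most $(1+\varepsilon)\mathcal T^*+C_\varepsilon(1+\|\nu_0\|+|\theta_0|)$, where $\nu_0$ and $\theta_0$ are the initial velocity and heading. If the wheels have equal friction, this second bound holds with $\varepsilon=0$. In that case we also prove that no continuous feedback with unique solutions can improve on the linear growth in the initial speed.

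**Keywords:** Nonlinear control; Mobile robots; Finite-time stability; Time-optimal control

## 1. Introduction

Mecanum wheels let a vehicle translate and turn independently, which is useful wherever floor space is scarce. Two questions matter when such a vehicle must join a planned motion: whether the error becomes exactly zero, and how long this takes with the available actuators.

Anil B, Pandey and Gajbhiye [1, Theorem 1] address the first question by backstepping. They state global finite-time stability of the error and bound the settling time by a power of a Lyapunov function. Their law respects no input limit. It contains a term of size $\|\dot{\tilde\eta}\|\,\|\tilde\eta\|^{\alpha-1}$ with $\alpha<1$, so it is unbounded near every state with zero pose error $\tilde\eta$ and nonzero velocity error.

Stronger guarantees are known. Bounded continuous finite-time laws exist for double integrators [2] and for tracking by fully damped mechanical systems [3]. Fixed-time and prescribed-time designs, surveyed in [4], give a deadline independent of the initial state, which cannot hold globally with bounded inputs. Weng, Chitour and Mason [5] derive finite-time stabilizers of linear systems, including bounded ones, from convex infinite-horizon costs.

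With bounded inputs the natural benchmark is the minimum time. Ovseevich [6] matches its order of magnitude locally for linear systems, and Fedorov and Ovseevich [7] match it asymptotically for oscillators at high energy. Ancona and Bressan [8] and Prieur and Trélat [9] come within $\varepsilon$ of it semiglobally, using discontinuous and hybrid feedback respectively. Optimal and near-optimal trajectories of omnidirectional vehicles are computed in [10–12]. To our knowledge, a continuous tracking feedback whose excess time is bounded independently of the initial distance has not been given for this robot. This paper proves the following results.

1. With the model and reference class of [1], and any convex acceleration limit that leaves a margin, a continuous law settles within $\varepsilon$ of the minimum time from every state (Theorem 1). Hence no controller obeying the same limit, even a discontinuous or open-loop one, is faster by more than $\varepsilon$.
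2. Under wheel-torque limits, for references with a torque margin and bounded heading, a continuous law is optimal up to a factor $1+\varepsilon$ and a term independent of the initial position. For equal wheel friction the factor is $1$ (Theorem 2).
3. In the equal-friction case, every continuous law with unique solutions loses a time proportional to the initial speed from some fast initial states (Theorem 3). The order of the additive term is therefore sharp.

Several tools are borrowed. Exponentially weighted energy underlies the low-gain design of [13], and exponential weights are used for time-optimal predictive control in [14]. Continuous saturated feedback is obtained from convex optimal control in [15]. Our terminal gain follows Korobov's controllability function method [16], and a division into three zones appears in [7]. The long-range law is a continuous feedback version of the turn, drive, turn strategy discussed in [11].

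Sections 2 and 3 fix the notation and the model. Section 4 contains the results and proofs, Section 5 gives two examples, and Section 6 concludes.

## 2. Mathematical preliminaries

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ the closed unit ball, $e_i$ the standard basis vectors, and $R(\theta)$ the planar rotation. The projection onto a closed convex set $K$ is $\Pi_K$. We put $\mathrm{sat}=\Pi_{[-1,1]}$ and $\chi(s)=\Pi_{[0,1]}(1-s)$. The letter $C$ denotes constants that may depend on the robot, the reference and the design parameters, but not on the initial time or state.

A feedback of the time $t\ge0$ and the error $x$ is *regular* if it is continuous and, on $x\ne0$, locally Lipschitz in $x$. A regular feedback is a *finite-time tracker* if:

- $x=0$ is a uniformly stable equilibrium;
- the solution from any $(t_0,x_0)$ reaches zero after a duration $\mathcal T(t_0,x_0)$ that is bounded on bounded sets of $x_0$, uniformly in $t_0$.

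Its solutions are then unique in forward time.

**Lemma 1.** *Let $K\supset\mu\mathbb B$ be closed and convex. Then $\Pi_K$ is monotone and nonexpansive, and for all $a$ and all $u\in K$,*
$$\langle a-\Pi_Ka,\,u-\Pi_Ka\rangle\le0,\qquad \langle\Pi_Ka,a\rangle\ge\|a\|\min\{\|a\|,\mu\}.$$

*Proof.* Only the last inequality is not standard. It is clear for $\|a\|\le\mu$. Otherwise, apply monotonicity to $a$ and $\mu a/\|a\|$. ∎

The next lemma is a standard form of Brouwer's theorem.

**Lemma 2.** *If $f:\mathbb R^n\to\mathbb R^n$ is continuous and $\langle f(\lambda),\lambda\rangle>0$ on a sphere centred at the origin, then $f$ has a zero inside that sphere.*

## 3. Mathematical model of the FWMR

Let $\eta=(p,\theta)\in\mathbb R^2\times\mathbb R$ be the pose, with unwrapped heading, and let $\nu=(v,\omega)$ be the body velocity. The model of [1] is
$$\dot\eta=\bar Q\nu,\qquad \dot\nu=F(\eta)\nu+\bar\tau,\qquad \bar Q=\mathrm{diag}(R(\theta),1).\tag{1}$$
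Here $\bar\tau=JM^{-1}\tau$, the vector $\tau\in\mathbb R^4$ contains the wheel torques, and
$$J=\frac r4\begin{bmatrix}-1&1&-1&1\\1&1&1&1\\1/l&-1/l&-1/l&1/l\end{bmatrix},\qquad r,l>0.$$
The inertia matrix $M$ of [1] is symmetric positive definite and has the rows of $J$ as eigenvectors. Thus $JM^{-1}=\Lambda^{-1}J$ with $\Lambda$ positive diagonal.

Let $D$ be the positive diagonal matrix of wheel friction coefficients and let $J^\dagger=J^T(JJ^T)^{-1}$. The wheel equation $MJ^\dagger\dot\nu+DJ^\dagger\nu=\tau$ gives
$$F=-A,\qquad A=JM^{-1}DJ^\dagger.$$
The formula for $F$ printed in [1] has an extra factor $\bar Q^T$, which does not follow from the wheel equation. Theorem 1 holds for every locally Lipschitz $F$, so it covers both versions. Theorems 2 and 3 use $F=-A$.

**Assumption 1.** The reference $\eta_d=(p_d,\theta_d)$ is $\mathcal C^2$, and $\dot\eta_d$ and $\ddot\eta_d$ are bounded.

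Put $\tilde\eta=\eta-\eta_d=(\tilde p,\tilde\theta)$ and $x=(x_1,x_2)=(\tilde\eta,\dot{\tilde\eta})$. We consider two kinds of limits.

*Acceleration limit.* We require
$$\ddot{\tilde\eta}\in U(t),\qquad \mu\mathbb B\subset U(t)\subset\bar\mu\mathbb B,\quad \mu>0,\tag{2}$$
where $U(t)$ is compact, convex and Hausdorff-continuous in $t$. A constant $U$ limits the corrective acceleration. The choice $U(t)=K-\ddot\eta_d(t)$ expresses a physical limit $\ddot\eta\in K$.

*Wheel-torque limit.* We require $|\tau_i|\le\tau_{\max}$ for each wheel. With $u=A^{-1}JM^{-1}\tau$, the dynamics become
$$\dot\eta=\bar Q\nu,\qquad\dot\nu=A(u-\nu),\qquad u\in P,\tag{3}$$
where the polytope $P$, the image of the torque cube, has $0$ in its interior. The matrix $A$ is similar to the product of the positive definite matrices $(\Lambda JJ^T)^{-1}$, which is diagonal, and $JDJ^T$. Hence $-A$ is Hurwitz.

It suffices to design a $P$-valued feedback. Indeed, the kernel of $\tau\mapsto u$ is spanned by $\iota=(1,1,-1,-1)$. If $\tau^\circ(u)$ is a linear right inverse, then
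$$\tau=\tau^\circ-\tfrac12\big(\max_i\iota_i\tau_i^\circ+\min_i\iota_i\tau_i^\circ\big)\iota$$
is Lipschitz in $u$ and has the least maximum norm among the preimages of $u$.

*Equal friction* means $D=dI$. Then $A=\mathrm{diag}(a_1,a_2,a_3)$ and $u=J\tau/d$. Put $\bar v=r\tau_{\max}/d$ and $\Omega=\bar v/l$. The set $P$ contains $\pm\bar ve_1$ and $\pm\Omega e_3$, and its points satisfy $|u_1|+|u_2|\le\bar v$ and $|u_3|\le\Omega$. Consequently,
$$\frac d{dt}\Big(\frac{|v_1|}{a_1}+\frac{|v_2|}{a_2}\Big)\le\bar v-\|v\|.\tag{4}$$

The following assumption is used only with wheel-torque limits.

**Assumption 2.** The heading $\theta_d$ is bounded. With $\nu_d=\bar Q(\theta_d)^T\dot\eta_d$, the reference input $u_d=\nu_d+A^{-1}\dot\nu_d$ stays in a compact subset of the interior of $P$.

Exact tracking requires $u_d\in P$, so the second condition only adds a margin, which may be arbitrarily small.

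**Problem statement.** For either limit, let $\mathcal T^*(t_0,x_0)$ be the infimum of the durations in which a measurable input obeying the limit steers $x_0$ to zero. Find a finite-time tracker that obeys the limit and makes $\mathcal T-\mathcal T^*$ small for all initial data.

## 4. Theoretical developments

We begin with the acceleration limit. The torque
$$\bar\tau=\bar Q^T\big(\ddot\eta_d+\kappa(t,x)-\dot{\bar Q}\nu\big)-F(\eta)\nu\tag{5}$$
turns (1) into $\ddot{\tilde\eta}=\kappa(t,x)$. To construct $\kappa$, fix a gain $k>0$. For $\lambda=(\lambda_0,\lambda_1)\in\mathbb R^6$, define
$$u_\lambda(s)=\Pi_{U(t+s)}\big(e^{-ks}(\lambda_0+s\lambda_1)\big),\qquad \Phi_t(\lambda)=\int_0^\infty\big(u_\lambda(s),\,s\,u_\lambda(s)\big)\,ds.$$

**Lemma 3.** *The equation*
$$\Phi_t(\lambda)=(-x_2,x_1)\tag{6}$$
*has a unique solution $\lambda(t,x)$. This solution is continuous, and it is locally Lipschitz in $x$ uniformly in $t$.*

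*Proof.* By dominated convergence, $\Phi_t(\lambda)$ is jointly continuous. Write $\lambda=\rho\lambda'$ with $\|\lambda'\|=1$, and let $\ell(s)=\|\lambda'_0+s\lambda'_1\|$. Lemma 1 gives
$$\langle\Phi_t(\lambda),\lambda'\rangle\ge\int_0^\infty\ell(s)\min\{\mu,\rho e^{-ks}\ell(s)\}\,ds.$$
The right side is continuous in $\lambda'$ and increases to $\infty$ with $\rho$. By compactness, it does so uniformly in $\lambda'$. Lemma 2 therefore yields a solution of (6). The same bound shows that solutions are bounded for bounded $x$, uniformly in $t$.

For $\lambda$ and $\lambda+\Delta$ in a fixed bounded set, both projections are inactive beyond a common time $s_1$. Using monotonicity on $[0,s_1]$, we get
$$\langle\Phi_t(\lambda+\Delta)-\Phi_t(\lambda),\Delta\rangle\ge\int_{s_1}^\infty e^{-ks}\|\Delta_0+s\Delta_1\|^2ds.$$
The right side is a positive definite quadratic form in $\Delta$, independent of $t$. This gives uniqueness and the Lipschitz bound. Together with the continuity of $\Phi$ in $t$, it also gives joint continuity. ∎

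With $\lambda=\lambda(t,x)$, put
$$\kappa_0(t,x)=\Pi_{U(t)}\lambda_0,\qquad V(t,x)=k\int_0^\infty e^{ks}\|u_\lambda(s)\|^2ds.$$
For $g>0$ let $E_g(x)=\|g^2x_1+gx_2\|^2+\|gx_2\|^2$, and let $\mathcal E=\{E_k\le\mu^2/2\}$.

**Lemma 4.**

*(a) $V(t,x)\le\bar\mu^2e^{k\mathcal T^*(t,x)}$.*

*(b) Along $\ddot{\tilde\eta}=\kappa_0$, we have $V(t+h,x(t+h))\le e^{-kh}V(t,x(t))$ for $h\ge0$.*

*(c) $V\ge E_k$ everywhere. On $\mathcal E$, $V=E_k$ and $\kappa_0=-k^2x_1-2kx_2$.*

*Proof.* Let $u(s)\in U(t+s)$ have finite weighted energy and the same two moments (6) as $u_\lambda$. By convexity and Lemma 1,
$$\int_0^\infty e^{ks}\big(\|u\|^2-\|u_\lambda\|^2\big)\ge2\int_0^\infty e^{ks}\langle u_\lambda,u-u_\lambda\rangle\ge2\int_0^\infty\langle\lambda_0+s\lambda_1,u-u_\lambda\rangle=0.\tag{7}$$

(a) An input steering $x$ to zero in time $T$, extended by zero, has these moments. Hence $V\le\bar\mu^2(e^{kT}-1)$. Let $T\downarrow\mathcal T^*$.

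(b) Apply $u_\lambda$ in open loop. By (6),
$$x_2(t+h)=-\int_h^\infty u_\lambda\,ds,\qquad x_1(t+h)=\int_h^\infty(s-h)u_\lambda\,ds.$$
So $e^{-kh}(\lambda_0+h\lambda_1,\lambda_1)$ solves (6) at time $t+h$, and it generates the tail of $u_\lambda$. By Lemma 3, this trajectory is the unique closed-loop solution. Along it, $V=ke^{-kh}\int_h^\infty e^{ks}\|u_\lambda\|^2ds$, which proves (b).

(c) Without the projection, (6) is solved by $\lambda^\circ=(-k^2x_1-2kx_2,\;k^3x_1+k^2x_2)$. The corresponding input is
$$u^\circ(s)=e^{-ks}\big[(ks-1)(k^2x_1+kx_2)-kx_2\big],$$
and its cost is $k\langle\lambda^\circ,(-x_2,x_1)\rangle=E_k$. Inequality (7) with $U=\mathbb R^3$ gives $V\ge E_k$. Moreover,
$$\|u^\circ(s)\|^2\le e^{-2ks}\big((ks-1)^2+1\big)E_k\le2E_k.$$
On $\mathcal E$ the projection is therefore inactive, and $\lambda=\lambda^\circ$. ∎

The same rate $k$ occurs in (a) and (b). This is why the excess time will not depend on the initial state.

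### 4.1 Stability analysis

For $x\in\mathcal E\setminus\{0\}$, define $g=g(x)\ge k$ by $gE_g(x)=k\mu^2/2$. The feedback is
$$\kappa(t,x)=\begin{cases}\kappa_0(t,x),&x\notin\mathcal E,\\-g^2x_1-2gx_2,&x\in\mathcal E\setminus\{0\},\\0,&x=0.\end{cases}\tag{8}$$

**Theorem 1.** *Under Assumption 1 and the limit (2), for every $k>0$ the law (5), (8) is a finite-time tracker for (1) that obeys (2). For all $t_0\ge0$ and $x_0\in\mathbb R^6$,*
$$\mathcal T^*(t_0,x_0)\le\mathcal T(t_0,x_0)\le\mathcal T^*(t_0,x_0)+\frac{7+2\log(\bar\mu/\mu)}{k}.$$
*If $U$ is constant, $\kappa$ is time-invariant and the law uses only the current values of $\eta_d,\dot\eta_d,\ddot\eta_d$.*

*Proof.* Put $y_1=g^2x_1+gx_2$ and $y_2=gx_2$, so that $E_g=\|y_1\|^2+\|y_2\|^2$. Then
$$\partial_g(gE_g)=5\|y_1\|^2-2\langle y_1,y_2\rangle+3\|y_2\|^2\in\big[(4-\sqrt2)E_g,\,(4+\sqrt2)E_g\big].\tag{9}$$
Thus $g(x)$ is well defined and smooth, and it equals $k$ on $\partial\mathcal E$. We also have
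$$\|x_1\|\le\sqrt{2E_g}/g^2,\qquad\|x_2\|\le\sqrt{E_g}/g.\tag{10}$$
With the defining equation, this shows that $g(x)\to\infty$ exactly when $x\to0$.

Inside $\mathcal E$, $\|\kappa\|^2=\|y_1+y_2\|^2\le\mu^2k/g$. So $\kappa\in U(t)$, and $\kappa$ is continuous at zero. The first two branches of (8) agree on $\partial\mathcal E$ by Lemma 4(c). Hence $\kappa$ is regular.

Outside $\mathcal E$ we have $V>\mu^2/2$. By Lemma 4(a) and (b), the solution reaches $\mathcal E$ within
$$\mathcal T^*+k^{-1}\log(2\bar\mu^2/\mu^2).$$
It cannot leave, since $V=\mu^2/2$ on $\partial\mathcal E$ and $V$ decreases outside.

Inside $\mathcal E\setminus\{0\}$, differentiation with $g$ frozen gives $\dot y_1=-gy_1$ and $\dot y_2=-g(y_1+y_2)$. Therefore
$$\nabla_xE_g\cdot\dot x=-gE_g-g\|y_1+y_2\|^2.\tag{11}$$
Differentiating $gE_g=k\mu^2/2$ and using (9), we obtain
$$\frac d{dt}\frac1g\le-\frac1{4+\sqrt2}.$$
So $1/g$, extended by zero at the origin, is a continuous positive definite Lyapunov function. It vanishes within $(4+\sqrt2)/k$. Since $4+\sqrt2+\log2<7$, the bound follows. Finally, $\mathcal T^*$ is bounded on bounded sets, uniformly in $t_0$, because $\mu\mathbb B\subset U(t)$. ∎

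**Remark 1.** No continuous tracker has zero excess time everywhere. From $x_0=(x_1,0)$ at $t_0=0$ we have $\mathcal T^*\le2\sqrt{\|x_1\|/\mu}$. As $x_1\to0$, a solution settling this fast stays close to $(t,x)=(0,0)$, where continuity forces $\ddot{\tilde\eta}=o(1)$. Then $\|x_1\|\le o(1)\,\mathcal T^2=o(\|x_1\|)$, which is impossible.

### 4.2 Robustness analysis

**Corollary 1.** *In Theorem 1, add to $\bar\tau$ a measurable disturbance with $\|\bar\tau_d\|\le\Upsilon$, where $0<\Upsilon<\mu/2$. Every solution starting in $\mathcal E$ satisfies, for $t\ge t_0+11/k$,*
$$\|\tilde\eta\|\le\frac{32\Upsilon^5}{k^2\mu^4},\qquad\|\dot{\tilde\eta}\|\le\frac{6\Upsilon^3}{k\mu^2}.$$

*Proof.* The disturbance adds $2g\langle y_1+y_2,\bar Q\bar\tau_d\rangle$ to (11), so $\nabla_xE_g\cdot\dot x\le-g(E_g-\Upsilon^2)$. This is negative on $\partial\mathcal E$, so $\mathcal E$ remains invariant. While $E_g\ge2\Upsilon^2$, (9) gives $\frac d{dt}(1/g)\le-1/11$. After a duration $11/k$ we therefore have $E_g\le2\Upsilon^2$ and $g\ge k\mu^2/(4\Upsilon^2)$ permanently. Now apply (10). ∎

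### 4.3 Stability analysis under wheel-torque limits

From here on we study (3) under Assumptions 1 and 2. The input set turns with the robot, so the convexity used above is lost.

Write $\sigma_0=1+\|\nu_0\|+|\theta_0|$ and $\mathcal N(\rho)=\{\|x\|\le\rho\}$. Since $-A$ is Hurwitz, there is $a>0$ such that, for every $P$-valued input,
$$\|\nu(t)\|\le C\big(1+e^{-a(t-t_0)}\|\nu_0\|\big),\qquad\|\eta(t)-\eta_0\|\le C(\|\nu_0\|+t-t_0).\tag{12}$$
Let $\|\cdot\|_A$ be a quadratic Lyapunov norm for $-A$. Fix a large ball $\mathcal B$ in this norm that contains $\nu_d(t)+\mathbb B$ for all $t$. For every input, $\nu$ enters $\mathcal B$ within $C\|\nu_0\|$ and stays there.

A *gait* is a continuous periodic input $\hat u(t)\in P$ whose third component has mean zero. Its periodic response $\hat\nu=(\hat v,\hat\omega)$ has the same mean as $\hat u$, so $\hat\omega$ has a periodic primitive $\hat\theta$. Choose the constant in $\hat\theta$ so that $R(\hat\theta)\hat v$ has mean $\hat we_1$ with $\hat w\ge0$. We call $\hat w$ the speed of the gait, and write $w^*<\infty$ for the supremum of these speeds.

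**Lemma 5.** *(a) Every trajectory of (3) satisfies, for $t_1<t_2$,*
$$\|p(t_2)-p(t_1)\|\le w^*(t_2-t_1)+C\sigma,\qquad\sigma=1+\|\nu(t_1)\|+|\theta(t_2)-\theta(t_1)|.$$
*(b) There are $\delta>0$ and a $\mathcal C^1$ curve $c$ with $\|\dot c\|\le w^*-2\delta$ and $\|c-p_d\|\le C$.*

*Proof.* (a) Since $\frac d{dt}(\theta+e_3^TA^{-1}\nu)=u_3$, we have $|\int_{t_1}^{t_2}u_3|\le C\sigma$. Cancel this integral by appending a constant input parallel to $e_3$ for a time at most $C\sigma$, and repeat periodically.

The mollifications of this periodic input are gaits, and their periodic responses converge uniformly. So its own periodic response $\nu'$, which is bounded by $C$, produces a motion $(p',\theta')$ whose mean velocity has norm at most $w^*$. Hence
$$\|p'(t_2)-p'(t_1)\|\le w^*(t_2-t_1)+C\sigma.$$
Choose $\theta'(t_2)=\theta(t_2)$. On $[t_1,t_2]$ the two inputs agree, so $\|\nu-\nu'\|\le C\sigma e^{-a(t-t_1)}$. Integrating from $t_2$ gives the same bound for $|\theta-\theta'|$, and hence for $\|\dot p-\dot p'\|$. One more integration proves (a).

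(b) For a unit vector $n$, the motion $(p_d+3\delta tn,\theta_d)$ requires the input $u_d+O(\delta)$. This lies in $P$ for small $\delta$. Apply (a) with $n$ in the direction of $p_d(t_2)-p_d(t_1)$ to get
$$\|p_d(t_2)-p_d(t_1)\|\le(w^*-3\delta)(t_2-t_1)+C.$$
With this constant $C$, let $c(t)$ be the mean of $p_d$ over $[t,t+C/\delta]$. ∎

Given $\varepsilon\in(0,1]$, choose a gait with $\hat w\ge w^*-\varepsilon\delta$, a number $\Omega_0>0$ and a vector $b\in\mathbb R^2\times\{0\}$ such that
$$\hat u(t)+\Omega_0\varsigma e_3-|\varsigma|b\in P\qquad\text{for all }t\text{ and }|\varsigma|\le1.\tag{13}$$
To do so, multiply a nearly fastest gait by a factor slightly below one, and take $b=0$ and $\Omega_0$ small. With equal friction we may also take $\varepsilon=0$. Indeed, (4) gives $w^*=\bar v$, and (13) holds with $\hat u=b=\bar ve_1$ and $\Omega_0=\Omega$.

Choose the unit of length so that $\hat w=1$. Then $\|\dot c\|\le1-\delta$ and $w^*\le1+\varepsilon\delta$. Define the interception time $L(t,z)\ge0$ by
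$$L=\|c(t+L)-z\|.$$
The function $L\mapsto L-\|c(t+L)-z\|$ has slopes in $[\delta,2]$. Thus $L$ is well defined, Lipschitz, and $\mathcal C^1$ where positive, and $\delta L\le\|z-c(t)\|\le2L$.

If some input reaches the reference in time $T$, Lemma 5 gives $\|c(t_0+T)-p_0\|\le(1+\varepsilon\delta)T+C\sigma_0$. The lower slope bound then yields
$$L(t_0,p_0)\le(1+\varepsilon)\mathcal T^*+C\sigma_0.\tag{14}$$

We would like to point the gait at the interception point. However, the bearing of that point has no continuous real-valued branch, so the heading command must make a full turn across some layer. The next construction confines this layer to a strip, pushes the robot sideways through the strip, and moves the layer too fast for the robot to remain in it.

**Lemma 6.** *There are a regular $P$-valued feedback $u^c$ and a radius $\rho_c$ such that every solution meets $\mathcal N(\rho_c)$ within $L(t_0,p_0)+C\sigma_0$.*

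*Proof. Step 1: coordinates.* We use inputs of the form (13). Let $q$ be a periodic primitive of $R(\hat\theta)\hat v-e_1$, and put
$$\psi=\theta-\hat\theta+e_3^TA^{-1}(\nu-\hat\nu),\qquad z=p-R(\psi)q(t).$$
Differentiation gives
$$\begin{gathered}\dot\psi=\Omega_0\varsigma,\qquad\tfrac d{dt}(\nu-\hat\nu)=-A(\nu-\hat\nu)+O(|\varsigma|),\\ \|\dot z-R(\psi)e_1\|\le C\big(\|\nu-\hat\nu\|+|\varsigma|\big).\end{gathered}\tag{15}$$
Let $L=L(t,z)$ and $S=t+L$. Write $c(S)-z=Ln$ with $n=(\cos\phi,\sin\phi)$ and $\phi\in[0,2\pi)$. The coordinate $y=L\sin\phi=e_2^T(c(S)-z)$ is Lipschitz in $(t,z)$. Hence there is $N>0$, independent of the choice of $\varsigma$, such that $|\dot y|\le N$ whenever $\nu\in\mathcal B$.

*Step 2: the feedback.* Let $W\ge2$. Until $W$ is fixed in Step 5, all constants $C$ are independent of it. For $L\ge10W$, define the strip
$$\Sigma=\{0\le\phi\le\pi/2,\ y\le5W\}.$$
In $\Sigma$ we have $\phi\le\pi/6$. Let $\beta=0$ outside $\Sigma$. Inside, let $\beta$ be the piecewise linear function of $y$ that vanishes at $0$ and $5W$ and equals $\delta/2$ on $[W,4W]$. Let $Z(t)$ be a triangular wave between $2W$ and $3W$ with slopes $\pm2N$. Set
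$$\Theta=\begin{cases}\phi+\beta+2\pi\chi(y-Z(t))&\text{in }\Sigma,\\ \phi&\text{outside }\Sigma.\end{cases}$$
The two formulas agree at $y=5W$, and both tend to $2\pi$ at the ray $\phi=0$. So $\Theta$ is locally Lipschitz, with values in $[0,8]$. Multiply it by $\chi(10W+1-L)$ and extend it by zero to $L<10W$. The feedback $u^c$ is (13) with $\varsigma=\mathrm{sat}(\Theta-\psi)$.

From some time $t_1\le t_0+C\sigma_0$ onward, $\nu\in\mathcal B$ and $\psi\in[-1,9]$. By (12),
$$S(t_1)\le t_0+L(t_0,p_0)+C\sigma_0.\tag{16}$$
Consider any interval $[t_1,t_2]$ on which $L\ge10W+1$. Integrals below are taken over this interval, and derivatives are understood almost everywhere. Put
$$\xi=\dot z-R(\phi+\beta)e_1,\qquad X=\int\|\xi\|.$$

*Step 3: the cost of steering.* Call a maximal interval of monotonicity of $Z$ a leg. Let $m$ count the legs during which the solution on $[t_1,t_2]$ visits the layer $\Sigma\cap\{0\le y-Z\le1\}$. On each leg, $y-Z$ is monotone with speed at least $N$. So the total time in the layer is at most $m/N$, and
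$$\int|\dot\Theta|\le\int|\dot\phi|+\int|\dot\beta|+2\pi m,$$
where $\dot\phi$ is the angular velocity of $n$.

Since $\frac d{dt}|\Theta-\psi|\le|\dot\Theta|-\Omega_0|\varsigma|$, we have $\Omega_0\int|\varsigma|\le9+\int|\dot\Theta|$. Also $|\Theta-\psi|\le9|\varsigma|$, and (15) gives $\int\|\nu-\hat\nu\|\le C(1+\int|\varsigma|)$. Outside the layer, $\Theta=\phi+\beta$ modulo $2\pi$. The last estimate in (15) now yields
$$X\le C\Big(1+\int|\dot\phi|+\int|\dot\beta|+m\Big).\tag{17}$$

*Step 4: progress through the strip.* Differentiating $c(S)-z=Ln$ gives
$$\dot S=\frac{1-n\cdot\dot z}{1-n\cdot\dot c(S)},\qquad L\dot\phi=n^\perp\cdot\big(\dot c(S)\dot S-\dot z\big).$$
Since $1-\cos\beta\le\beta^2/2\le\delta\beta/4$, it follows that
$$|\dot S|\le\beta/4+\|\xi\|/\delta,\qquad|\dot\phi|\le C(\beta+\|\xi\|)/W.\tag{18}$$
In $\Sigma$ we have $\sin(\phi+\beta)\ge\beta/2$. Therefore
$$\dot y\le|\dot S|-\sin(\phi+\beta)+\|\xi\|\le-\beta/4+C\|\xi\|.$$

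To account for possible returns to the strip, define
$$\Psi=\begin{cases}\min\{y,5W\},&0\le\phi\le\pi/2,\\ 10W(2\pi-\phi)/(3\pi),&\pi/2\le\phi<2\pi.\end{cases}$$
This function is locally Lipschitz, including across $\phi=0$, and takes values in $[0,5W]$. Outside $\Sigma$, (18) gives $|\dot\Psi|\le C\|\xi\|$. Thus $\dot\Psi\le-\beta/4+C\|\xi\|$ throughout. In particular, the positive variation of $\Psi$ is at most $CX$, and
$$\int\beta+\int|\dot\Psi|\le C(W+X).\tag{19}$$
Since $|\dot\beta|\le|\dot\Psi|/W$, (18) and (19) imply
$$\int|\dot\phi|+\int|\dot\beta|\le C(1+X/W).$$

A leg lasts $W/(2N)$, and during it $y$ changes by at most $W/2$. If a complete leg is counted in $m$, then $y\in[3W/2,\,7W/2+1]\subset[W,4W]$ on all of it. By continuity the solution stays in $\Sigma$ on that leg, which therefore contributes $\delta W/(4N)$ to $\int\beta$. At most two legs are incomplete. By (19), $m\le C(1+X/W)$.

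*Step 5: conclusion.* Inequality (17) now reads $X\le C_0(1+X/W)$, with $C_0$ independent of $W$. Fix $W\ge\max\{2,2C_0\}$. Then $X\le2C_0$, and (18) and (19) give
$$t_2\le S(t_2)\le S(t_1)+C.$$
By (16), $L\le10W+1$ at some time between $t_1$ and $t_0+L(t_0,p_0)+C\sigma_0$. At that time $z-c$, $\psi$ and $\nu$ are bounded by constants. Since $\theta_d$ is bounded, so is $x$. ∎

The next lemma handles moderate errors by backstepping with a smooth virtual control.

**Lemma 7.** *There is a regular $P$-valued feedback under which $x=0$ is uniformly stable and, for all $\rho,\rho'>0$, solutions starting in $\mathcal N(\rho')$ meet $\mathcal N(\rho)$ within a uniformly bounded time.*

*Proof.* Let $\nu^*=\nu_d-k_0\bar Q^T\tanh\tilde\eta$, with $\tanh$ taken componentwise, and let $z_2=\nu-\nu^*$. Use
$$u=\Pi_P(\nu^*+A^{-1}\dot\nu^*),$$
where $\dot\nu^*$ is computed from $\dot\eta=\bar Q\nu$. For $\nu\in\mathcal B$, the argument of $\Pi_P$ is $u_d+O(k_0)$. Fix $k_0>0$ so small that it lies in $P$. Then, for $\nu\in\mathcal B$,
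$$\dot z_2=-Az_2,\qquad\dot{\tilde\eta}=-k_0\tanh\tilde\eta+\big(\bar Q(\theta)-\bar Q(\theta_d)\big)\nu_d+\bar Qz_2.$$
The middle term has zero third component and norm at most $C\tanh|\tilde\theta|$.

Put $H=|\tilde p_1|+|\tilde p_2|+C_1|\tilde\theta|+C_2\|z_2\|_A$. Choosing first $C_1$ and then $C_2$ large gives
$$\dot H\le-k_0\sum_i\tanh|\tilde\eta_i|-\|z_2\|.$$
The function $H$ is bounded above and below by constant multiples of $\|x\|$. Small errors have $\nu\in\mathcal B$, and every solution enters $\mathcal B$ within $C\|\nu_0\|$. With (12), both claims follow. ∎

Blending two stabilizing laws can create unwanted invariant sets. We avoid this by moving the blending region periodically.

**Lemma 8.** *Let $u^{\rm in}$ and $u^{\rm out}$ be regular $P$-valued feedbacks, and let $0<4\rho\le\rho_1$. Suppose that, for all initial times:*

*(i) under $u^{\rm in}$, the origin is uniformly stable and solutions from $\mathcal N(\rho_1)$ vanish within a time $T_1$;*

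*(ii) under $u^{\rm out}$, solutions from $\mathcal N(2\rho)$ stay in $\mathcal N(\rho_1/2)$, and solutions from any $\mathcal N(\rho')$ meet $\mathcal N(2\rho)$ within a time $T(\rho')$.*

*Then some $P$-valued finite-time tracker equals $u^{\rm out}$ outside a ball.*

*Proof.* By (12), there is $\rho_2\ge\rho_1$ such that every trajectory from $\mathcal N(\rho_1)$ stays in $\mathcal N(\rho_2)$ for a duration $T_1$. For a continuous function $\varrho(t)\in[\rho,\rho_2]$, put
$$u=u^{\rm out}+\chi\big(\|x\|/\varrho(t)-1\big)\,(u^{\rm in}-u^{\rm out}).$$
This feedback is regular and $P$-valued. It equals $u^{\rm in}$ on $\mathcal N(\varrho(t))$, which gives uniform stability, and it equals $u^{\rm out}$ outside $\mathcal N(2\varrho(t))$.

A solution from $\mathcal N(\rho')$ meets $\mathcal N(2\rho_2)$ within $T(\rho')$. Each later excursion from that ball lasts at most $T(2\rho_2)$. By (12), the solution then remains in a ball $\mathcal N(\rho_3)$ that does not depend on $\varrho$.

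Let $\varrho$ be periodic, with four phases:

1. It equals $\rho$ for a duration $T(\rho_3)$.
2. It rises to $\rho_2$ in a time too short for $\|x\|$ to grow from $\rho_1/2$ to $\rho_1$. This is possible because $\dot x$ is uniformly bounded on $\mathcal N(\rho_1)$.
3. It equals $\rho_2$ for a duration $T_1$.
4. It returns to $\rho$.

Consider the first full period after the solution meets $\mathcal N(2\rho_2)$. In phase 1 it meets $\mathcal N(2\rho)$. Any later excursion in this phase is governed by $u^{\rm out}$, so the phase ends in $\mathcal N(\rho_1/2)$. Phase 3 therefore starts in $\mathcal N(\rho_1)$. Throughout phase 3 we have $u=u^{\rm in}$, so the error vanishes. ∎

**Theorem 2.** *Consider (3) under Assumptions 1 and 2. For each $\varepsilon\in(0,1]$ there are a finite-time tracker with $|\tau_i|\le\tau_{\max}$ and a constant $C_\varepsilon$ such that, for all initial times and states,*
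$$\mathcal T\le(1+\varepsilon)\,\mathcal T^*+C_\varepsilon\big(1+\|\nu_0\|+|\theta_0|\big).$$
*With equal friction, the same holds for $\varepsilon=0$. The tracker is time-varying and uses the future reference.*

*Proof.* Take (5) and (8) with $U=\mathbb B$ and $k=1$, and put $u=\Pi_P(A^{-1}\bar\tau)$. As $x\to0$, $A^{-1}\bar\tau\to u_d(t)$ uniformly in $t$. So the projection is inactive near zero, and this law satisfies condition (i) of Lemma 8 for a small $\rho_1$. The law of Lemma 7 satisfies (ii) for a sufficiently small $\rho$. Lemma 8 produces a $P$-valued finite-time tracker.

Apply Lemma 8 again, with this tracker as $u^{\rm in}$, with $u^{\rm out}=u^c$, and with $2\rho=\rho_c$. Condition (i) now holds for every $\rho_1$. The time bound of Lemma 6 is uniform on bounded sets of errors. In particular, excursions from $\mathcal N(\rho_c)$ under $u^c$ have bounded duration, so (12) gives (ii) for a large $\rho_1$.

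The resulting tracker follows $u^c$ until it meets a fixed ball containing $\mathcal N(\rho_c)$. From there it settles in bounded time. Lemma 6 gives
$$\mathcal T\le L(t_0,p_0)+C\sigma_0,\tag{20}$$
and (14) completes the proof. ∎

### 4.4 Optimality analysis

Theorem 1 has no analogue under wheel-torque limits. A fast robot moving away from its target can turn left or right, and a continuous feedback must pass through a poor compromise between the two.

**Theorem 3.** *Consider (3) with equal friction, under Assumptions 1 and 2. There are $c_1,s_0>0$ with the following property. For every continuous $P$-valued feedback with forward-unique solutions and every $s\ge s_0$, some initial state at $t_0=0$ with $\theta_0=0$ and $\|\nu_0\|\le s+1$ satisfies*
$$\mathcal T\ge\mathcal T^*+c_1s.$$

*Proof. Step 1: a turning problem.* For a measurable yaw input $\zeta:[0,\infty)\to[-\Omega,\Omega]$, let $\vartheta_\zeta$ be the heading it produces from $\theta=\omega=0$. With initial yaw rate $\omega_0$, the heading is $\vartheta_\zeta+\omega_0j$, where $j(t)=(1-e^{-a_3t})/a_3$. Define
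$$f(\zeta,\omega_0)=\int_0^\infty e^{-a_1t}\big(1-\cos(\vartheta_\zeta+\omega_0j)\big)dt,\qquad f_1(\zeta)=\int_0^\infty e^{-a_1t}j\sin\vartheta_\zeta\,dt,$$
and $G(\omega_0)=\sup_\zeta f(\zeta,\omega_0)$. Then $G(0)>0$, and uniformly in $\zeta$,
$$|f(\zeta,\omega_0)-f(\zeta,0)-\omega_0f_1(\zeta)|\le C\omega_0^2.\tag{21}$$

For $0<h\le1$ let $\zeta^h=\zeta(h+\cdot)$. By linearity,
$$\vartheta_\zeta(h+t)=\vartheta_{\zeta^h}(t)+\vartheta_\zeta(h)+\dot\vartheta_\zeta(h)j(t).$$
Since $|\dot\vartheta_\zeta(t)|\le\Omega\min\{1,a_3t\}$, we have $|\vartheta_\zeta|\le Ch^2$ on $[0,h]$ and $\sup|\vartheta_{\zeta^h}-\vartheta_\zeta|\le Ch$. Hence $|f_1(\zeta^h)-f_1(\zeta)|\le Ch$. Splitting the integral at $h$ and using (21), we get
$$f(\zeta,0)\le e^{-a_1h}f\big(\zeta^h,\dot\vartheta_\zeta(h)\big)+Ch^2\le(1-a_1h)G(0)+a_3\Omega h|f_1(\zeta)|+Ch^2.$$
Put $d_0=a_1G(0)/(2a_3\Omega)$. Fixing a small $h$, we find $c_0>0$ such that
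$$|f_1(\zeta)|\le d_0\quad\Longrightarrow\quad f(\zeta,0)\le G(0)-c_0.\tag{22}$$
So maximizing sequences for $G(0)$ eventually have $|f_1|>d_0$. The symmetry $\zeta\mapsto-\zeta$ provides either sign, and (21) gives
$$G(\omega_0)\ge G(0)+d_0|\omega_0|-C\omega_0^2.$$
Combining this with (21) and (22),
$$G(\omega_0)-f(\zeta,\omega_0)\ge\begin{cases}d_0|\omega_0|-C\omega_0^2&\text{if }\omega_0f_1(\zeta)\le0,\\ c_0-C\omega_0^2&\text{if }f_1(\zeta)=0.\end{cases}\tag{23}$$
Fix $\bar\omega\in(0,1]$ and $\gamma>0$ so that both right sides are at least $\gamma$ when $|\omega_0|=\bar\omega$.

*Step 2: continuity forces a loss.* Use the units $\bar v=1$ and the function $L$ of Section 4.3, with $\varepsilon=0$. Consider the initial states
$$p_0=c(s^2)+s^2e_1,\qquad\theta_0=0,\qquad\nu_0=(s,0,\omega_0),\qquad|\omega_0|\le\bar\omega.$$
They satisfy $L(0,p_0)=s^2$. Let $\zeta$ be the closed-loop yaw input. Continuity and forward uniqueness imply that solutions depend continuously on $\omega_0$. By dominated convergence, so does $f_1(\zeta)$.

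Either $f_1(\zeta)$ vanishes for some $\omega_0$, or it has constant sign and $\omega_0f_1(\zeta)<0$ at one endpoint. In both cases (23) gives an $\omega_0$ with $G(\omega_0)-f(\zeta,\omega_0)\ge\gamma$. Fix this $\omega_0$, and choose $\zeta'$ with $f(\zeta',\omega_0)\ge f(\zeta,\omega_0)+\gamma/2$.

Let $I=\int_0^\infty e^{-a_1t}R(\theta)e_1\,dt$ for the closed-loop heading, and define $I'$ in the same way for $\zeta'$. Then $\|I\|,\|I'\|\le1/a_1$ and
$$e_1\cdot(I-I')\ge\gamma/2.\tag{24}$$

*Step 3: the loss in time.* Let $t_s=(\log s)/a_1$. The velocity $v$ is $se^{-a_1t}e_1$ plus the response from rest. Applying (4) to that response gives
$$\|p(t)-p_0-sI\|\le t+1/a_1\qquad(t\ge t_s).$$
We may assume $\mathcal T<\infty$. By (14), $\mathcal T\ge s^2-Cs\ge t_s$ for large $s$. Therefore $\|c(\mathcal T)-p_0-sI\|\le\mathcal T+C$, and so
$$\mathcal T\ge L(0,p_0+sI)-C.$$

For comparison, apply the admissible input $\zeta'e_3$ until time $t_s$. At that time $\|p-p_0-sI'\|\le C$, $\|\nu\|\le C$ and $|\theta|\le C\log s$. Continue with the tracker of Theorem 2. By (20) and the Lipschitz property of $L$,
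$$\mathcal T^*\le L(0,p_0+sI')+C\log s.$$

On the disc $\|z-p_0\|\le s/a_1$ we have $L(0,z)=s^2+O(s)$, and hence $n=-e_1+O(1/s)$. Moreover, $\nabla_zL=-n/(1-n\cdot\dot c)$, with denominator in $[\delta,2]$. Integrating from $p_0+sI'$ to $p_0+sI$ and using (24), we obtain
$$\mathcal T-\mathcal T^*\ge\gamma s/4-C\log s.$$
No constant depends on the feedback. The claim follows with $c_1=\gamma/5$. ∎

Theorems 2 and 3 together give the following.

**Corollary 2.** *Under the hypotheses of Theorem 3, as $s\to\infty$,*
$$\inf_{\text{trackers}}\ \sup_{\|\nu_0\|+|\theta_0|\le s}\big(\mathcal T-\mathcal T^*\big)\asymp s.$$
*The infimum is over finite-time trackers obeying the wheel-torque limits, and the supremum includes all initial times and positions.*

## 5. Case studies and discussions

Both examples are evaluated analytically.

### 5.1 Case 1: Point stabilization with limited acceleration

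Take the pose error $(5,-4,\pi/4)$ used in [1], zero initial velocity, and $U=\mathbb B$. The minimum time is $2\|\tilde\eta(0)\|^{1/2}\approx5.08$. With $k=50$, Theorem 1 gives $\mathcal T\le5.22$. The same feedback exceeds the minimum time by at most $0.14$ from every other state. Evaluating it requires solving the six monotone equations (6) outside $\mathcal E$, or one scalar equation inside. A smaller excess is obtained at the price of a higher gain.

### 5.2 Case 2: A diagonal transfer with limited torque

Let the wheels have equal friction. Suppose the robot starts at rest with the correct heading, and a fixed target lies at distance $\ell$ along a body diagonal. Since $|u_1|+|u_2|\le\bar v$, any controller that keeps the heading error at zero needs a time of at least $\sqrt2\,\ell/\bar v$. By (20), the tracker of Theorem 2 needs at most $\ell/\bar v+C$. Near-optimal tracking thus requires leaving the reference heading during the transient.

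## 6. Conclusions

For references that meet the limits with a margin, continuous feedback can achieve finite-time tracking of the FWMR in nearly minimum time. Under convex acceleration limits, the excess time can be made arbitrarily small, uniformly over the state space. Under wheel-torque limits, with equal friction and bounded reference heading, it is bounded independently of the initial position, and its worst-case linear growth in the initial speed cannot be avoided.

Three limitations remain. The constant in Theorem 2 is not optimized, and that theorem does not treat disturbances. The lower bound uses large initial speeds, so it does not determine the best excess time from rest. Finally, we have not decided whether $\varepsilon=0$ is attainable with unequal friction.
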